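# Modified Log-Sobolev Inequalities for Weight Decay with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poissonization gives time-uniform generalization bounds for Markov algorithms when the prior dynamics satisfies a modified logarithmic Sobolev inequality (LSI). For the weight decay recursion $X_{k+1}=(1-\gamma)X_k+\xi_k$ with Gaussian noise, Dupuis et al. (2025) obtain this inequality with constant $\gamma$ by embedding the recursion in a diffusion. We ask which other noises are allowed. We prove that the same constant $\gamma$ holds for *every* noise with independent log-concave coordinates, in every dimension: each step multiplies the relative entropy to equilibrium by at most $1-\gamma$. The constant is exact for Laplace noise. It follows from a new strong data processing inequality for additive log-concave channels, which compares the isoperimetric profiles of the input and the output. For arbitrary log-concave noise in $\mathbb R^d$, we prove that $k$ steps contract entropy by a factor $O(d(1-\gamma)^k)$, and that the factor $d$ cannot be improved in general. Finally, we show that the Laplace prior is hypercontractive and derive the corresponding generalization bound.

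**Keywords:** Markov Algorithms, Log-Sobolev Inequalities, Log-Concavity, Strong Data Processing.

## 1. Introduction

A learning algorithm receives a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and returns a parameter $w\in\mathbb R^d$. For a loss $\ell$, its generalization error is $G_S(w):=\mathbb E_{z\sim\mu_z}[\ell(w,z)]-\frac1n\sum_i\ell(w,z_i)$. PAC-Bayesian theory controls this error through the Kullback-Leibler (KL) divergence between the law of the output and a data-independent prior $\pi$. For an iterative algorithm, the difficulty is to keep this divergence bounded as training continues.

**Poissonization and the choice of prior.** Dupuis et al. (2025) run a Markov algorithm with kernel $P_S$ on a Poisson clock, and take $\pi$ invariant under a data-independent kernel $P$. They show that the law $\rho_t^S=v_t\pi$ at time $t$ satisfies

$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_t^S\|\pi)=\mathbb E_{\rho_t^S}[(P_S-P)\log v_t]-\mathbb E_\pi[v_t(I-P)\log v_t].$$

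A modified LSI bounds the last expectation below by a multiple of the divergence, so that old iterations are forgotten exponentially fast.

The identity is not tied to a particular noise. However, the priors for which they prove the inequality are Langevin diffusions observed at a fixed time. For an algorithm with weight decay, the natural prior is the algorithm with its gradients removed:

$$X_{k+1}=(1-\gamma)X_k+\xi_k,\qquad \gamma\in(0,1),\quad (\xi_k)\text{ i.i.d.}\tag{1}$$

Their Corollary 10 gives the constant $\gamma$ for Gaussian noise. For Laplace noise, which they also discuss, their bound has no forgetting. This leads to our question: *for which noise distributions does (1) satisfy a modified LSI, and with what constant?*

**Entropy contraction under additive noise.** For Gaussian noise, one step of (1) contracts relative entropy by $(1-\gamma)^2$, as a consequence of the LSI of Gross (1975). Klartag and Ordentlich (2024) bound the contraction coefficient of the Gaussian channel for a general input in terms of its log-Sobolev constant. Both results rely on the heat flow. Entropy inequalities on Poisson space (Wu, 2000) require infinite divisibility, which excludes bounded noise. For general additive noise, Calmon et al. (2018) prove nonlinear data processing inequalities under moment constraints, which do not give a geometric rate.

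**Criteria for general kernels.** Caputo et al. (2024) prove entropy contraction on finite spaces when $P$ contracts the Wasserstein distance $W_1$ and its adjoint does not expand $W_\infty$. They compare Lipschitz constants in the Euler-Lagrange equation of an extremal density. In the Euclidean metric, this gives nothing for (1) with uniform noise, because the adjoint expands distances by $(1-\gamma)^{-1}$ near the edge of the support. Salez (2026) derives entropy contraction from hypercontractivity, which also fails for uniform noise (Section 5). We keep the variational strategy of Caputo et al. and replace the Lipschitz constant by a weighted total variation. To our knowledge, no contraction rate valid for all log-concave noises was previously known, even on the line.

**Contributions.**

1. In Section 3, we bound the entropy contraction coefficient of an additive log-concave channel on the line by a ratio of isoperimetric profiles.
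2. We deduce the modified LSI with constant $\gamma$ for noise with independent log-concave coordinates, and for all linear images of such noise. Thus the constant of Dupuis et al. (2025), although not optimal for the Gaussian, is the optimal one for this whole class.
3. In Section 4, we show that the rate $1-\gamma$ persists for every log-concave noise in $\mathbb R^d$. We also determine the worst one-step contraction coefficient up to universal constants: it is of order $\min\{1,d(1-\gamma)\}$.
4. In Section 5, we prove dimension-free hypercontractivity for Laplace noise and apply it to generalization.

## 2. Technical Background

**Weight decay priors.** Throughout, $a:=1-\gamma$, and $Pf(x):=\mathbb E[f(ax+\xi)]$ is the kernel of (1). We assume $\mathbb E\log(1+\|\xi\|)<\infty$, so that $P$ has the invariant distribution $\pi:=\mathrm{Law}(\sum_{j\ge0}a^j\xi_j)$. We identify absolutely continuous laws with their densities.

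A random vector is *log-concave* if it has a density $e^{-U}$ with $U:\mathbb R^d\to(-\infty,\infty]$ convex. Gaussian, Laplace, logistic, exponential and uniform variables are examples. Log-concavity is preserved by convolution and by absolutely continuous weak limits (Prékopa, 1973; Borell, 1974). Hence $\pi$ is log-concave whenever $\xi$ is.

**Entropy inequalities.** Let $\Phi(x):=x\log x$ and $\mathrm{Ent}_\pi(f):=\mathbb E_\pi[\Phi(f)]-\Phi(\mathbb E_\pi[f])$.

**Definition 1** *The contraction coefficient $\theta(P)$ is the smallest $\theta$ such that $\mathrm{KL}(\mu P\|\pi)\le\theta\,\mathrm{KL}(\mu\|\pi)$ for all $\mu$. The modified LSI constant $\alpha(P)$ is the largest $\alpha$ such that*

$$\mathbb E_\pi[f(I-P)\log f]\ge\alpha\,\mathrm{Ent}_\pi(f)$$

*for all positive $f$ for which $f\log f$ and $fP\log f$ are defined and $\pi$-integrable.*

If $\mu=f\pi$ is a probability measure, the Donsker-Varadhan formula gives $\mathbb E_\pi[fP\log f]=\mathbb E_{\mu P}[\log f]\le\mathrm{KL}(\mu P\|\pi)$. This yields the standard comparison

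$$\alpha(P)\ge1-\theta(P).\tag{2}$$

**Poissonization.** Let $(N_t)$ be a Poisson process of intensity 1. The Poissonized chain started from $\mu$ has law $\rho_t=\mathbb E[\mu P^{N_t}]$. Since KL is convex and $\mathbb E[a^{N_t}]=e^{-\gamma t}$, a bound $\theta(P^k)\le Ca^k$ for all $k\geq0$ implies $\mathrm{KL}(\rho_t\|\pi)\le Ce^{-\gamma t}\mathrm{KL}(\mu\|\pi)$.

**PAC-Bayesian bounds.** We use the following result of Dupuis and Simsekli (2024).

**Theorem 2** *Suppose that $\ell(w,z)$ is $s^2$-subgaussian under $z\sim\mu_z$ for every $w$, and let $\rho_S\ll\pi$ be a posterior. With probability at least $1-\zeta$ over $S$,*

$$\mathbb E_{\rho_S}[G_S]\le2s\sqrt{\frac{\mathrm{KL}(\rho_S\|\pi)+\log(3/\zeta)}n}.$$

## 3. A Sharp Modified LSI for Log-Concave Noise

We first study a single additive channel, and then apply the result to (1).

### 3.1. From isoperimetry to entropy contraction

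A real log-concave variable $X$ with density $p$ and distribution function $F$ has isoperimetric profile $\mathcal I_X:=p\circ F^{-1}$ on $(0,1)$.

**Theorem 3 (Additive log-concave channels)** *Let $X$ and $\xi$ be independent real log-concave variables with densities $p$ and $q$. Let $Y:=X+\xi$ have density $r=e^{-V}$. Then, for every probability measure $\mu$,*

$$\mathrm{KL}(\mu*q\,\|\,p*q)\le\kappa\,\mathrm{KL}(\mu\|p),$$

*where*

$$\kappa:=\sup_{s:\,0<F(s)<1}\frac{\mathbb E[V'(Y)\mathbb 1_{X>s}]}{p(s)}\ \le\ \sup_{0<t<1}\frac{\mathcal I_Y(t)}{\mathcal I_X(t)}.$$

**Proof** (Sketch, see Appendix A.1) Let $u(y):=\mathbb E[f(X)|Y=y]$. Log-concavity of the noise gives $\int|u'|r\le\kappa\int|f'|p$. On the other hand, a density $f$ that is extremal for the inequality with constant $\vartheta$ satisfies $\vartheta\int|f'|p\le\int|u'|r$. If $\vartheta>\kappa$, it must be constant. ■

When $X$ and $\xi$ are Gaussian, $\kappa=\mathrm{Var}(X)/\mathrm{Var}(Y)$, which is the exact contraction coefficient. The second bound is the Lipschitz constant of the monotone map that transports the output law to the input law.

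### 3.2. Application to weight decay

The invariant distribution of (1) usually has no closed form, but we do not need one. At equilibrium, the output $aX+\xi$ is distributed as a dilation of the input $aX$, so the ratio of the two profiles is identically $a$.

**Theorem 4 (Modified LSI for log-concave noise)** *Let $\xi=M\omega$, where $\omega\in\mathbb R^m$ has independent log-concave coordinates and $M$ is any $d\times m$ matrix. For every $\gamma\in(0,1)$ and every $\mu$,*

$$\mathrm{KL}(\mu P\|\pi)\le(1-\gamma)\,\mathrm{KL}(\mu\|\pi).$$

*In particular, $\alpha(P)\ge\gamma$.*

The noise need not be smooth, symmetric or fully supported, and $P$ need not be reversible. The law $\pi$ need not satisfy a classical LSI either, since its tails may be exponential. All these priors satisfy the modified LSI hypothesis in Theorem 7 of Dupuis et al. (2025), with the same constant as their Gaussian prior.

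### 3.3. Optimality

A chain started far from the origin approaches it at a speed set by $\gamma$. The entropy lost on the way is therefore limited by the tails of the noise.

**Proposition 5** *Let $\xi$ be any unbounded noise such that*

$$\beta:=\liminf_{R\to\infty}\frac{\log(-\log\mathbb P(\|\xi\|>R))}{\log R}<\infty.$$

*Then $\alpha(P)\le1-(1-\gamma)^\beta$.*

For Laplace coordinates, $\beta=1$. Together with Theorem 4 and (2), this gives

$$\alpha(P)=\gamma\quad\text{and}\quad\theta(P)=1-\gamma\qquad\text{for all }\gamma\text{ and }d.\tag{3}$$

Some assumption on the noise is necessary. Polynomial tails give $\beta=0$, so no modified LSI holds for non-Gaussian stable noise. This is compatible with the inequality of Wu (2000), in which the arguments of the Bregman divergence appear in the opposite order.

## 4. Noise with Dependent Coordinates

Theorem 4 is dimension-free and invariant under linear maps, so one might expect it to hold for all log-concave vectors. It does not, but the rate $1-\gamma$ survives.

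**Theorem 6 (General log-concave noise)**

*(i) For every log-concave noise in $\mathbb R^d$, every $\gamma\in(0,1)$ and every $k\ge0$,*

$$\theta(P^k)\le400\,d\,(1-\gamma)^k.$$

*Consequently, $\mathrm{KL}(\rho_t\|\pi)\le400\,d\,e^{-\gamma t}\,\mathrm{KL}(\mu\|\pi)$.*

*(ii) There is a universal $c>0$ such that, for every $d$ and $\gamma$, some log-concave noise in $\mathbb R^d$ satisfies*

$$\theta(P)\ge c\min\{1,d(1-\gamma)\}.$$

*Moreover, if $1-\gamma\le10^{-5}$ and $d$ is large enough, some log-concave noise satisfies $\alpha(P)<\gamma$.*

**Proof** (Sketch, see Appendix B) For (i), it suffices to treat $k=1$. We split $\delta_xP$ into a part of mass $O(ad)$ and a part whose density with respect to $\pi$ has an explicit upper bound. For (ii), we take the noise uniform on a double cone. A starting point close to an apex lets the next iterate reach a region of exponentially small invariant measure. ■

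By (i) and (2), every log-concave noise gives a kernel $P^k$ with modified LSI constant at least $1/2$ once $k\ge\gamma^{-1}\log(800d)$. By (ii), the factor $d$ is optimal for a bound that is uniform in $\gamma$ and $k$.

## 5. Generalization Bounds with Laplace Noise

A generalization bound must also control the discrepancy between $P_S$ and $P$. For Laplace noise, one inequality handles both this discrepancy and the forgetting.

**Theorem 7 (Hypercontractivity of the Laplace prior)** *Let $\xi$ have independent coordinates with density $\frac1{2\sigma}e^{-|x|/\sigma}$. If $1<p\le q<\infty$ and $p-1\ge\frac{2a}{1+a}(q-1)$, then $\|Ph\|_{L^q(\pi)}\le\|h\|_{L^p(\pi)}$ for all $h$.*

The condition is the Laplace counterpart of Nelson's (1973) Gaussian condition $p-1\ge a^2(q-1)$. We do not claim that it is optimal.

Unlike Theorem 4, this property does not extend to all log-concave noises. For uniform noise on $[0,1]$, the stationary chain satisfies $X_1\le a^{m+1}\Rightarrow X_0\le a^m$. Hypercontractivity with $p<q$ and Hölder's inequality would give $\pi([0,a^{m+1}])\le\pi([0,a^m])^{1+c}$ for some $c>0$. This contradicts the bound $\pi([0,a^m])\ge e^{-Cm^2}$, obtained by forcing the first $O(m)$ noise terms to be of order $a^m$.

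**Corollary 8** *Let $P$ be as in Theorem 7. Let $P_S$ be any Markov algorithm initialized at $\pi$, with laws $\mu_k^S$ and Poissonized laws $\rho_t^S$. Set $D_S(x):=\mathrm{KL}(\delta_xP_S\|\delta_xP)$. Then*

$$\mathrm{KL}(\mu_K^S\|\pi)\le2\sum_{k<K}\Big(1-\frac\gamma4\Big)^{K-1-k}\mathbb E_{\mu_k^S}[D_S],\qquad \mathrm{KL}(\rho_T^S\|\pi)\le2\int_0^Te^{-\frac\gamma4(T-t)}\mathbb E_{\rho_t^S}[D_S]\,\mathrm dt.$$

Consider noisy SGD, $X_{k+1}=(1-\lambda\eta)X_k-\eta\widehat g_S(X_k,U_k)+\xi_k$, where $U_k$ is the batch and $\gamma=\lambda\eta$. A shift by $m$ costs $|m|/\sigma+e^{-|m|/\sigma}-1$ in KL for one Laplace coordinate. By convexity,

$$D_S(x)\le\mathbb E_U\sum_{i=1}^d\min\left\{\frac{\eta|\widehat g_S(x,U)_i|}\sigma,\ \frac{\eta^2\widehat g_S(x,U)_i^2}{2\sigma^2}\right\}.$$

Corollary 8 thus extends the Gaussian Theorem 12 of Dupuis et al. (2025) to Laplace noise, up to constants. It applies to the actual iterates, assumes no regularity of their laws, and needs only first moments of the gradients. If $\mathbb E_U\|\widehat g_S(x,U)\|^2\le L^2$ for all $x$ and $S$, then for each $K$, with probability at least $1-\zeta$,

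$$\mathbb E_{\mu_K^S}[G_S]\le\frac{2s}{\sqrt n}\left\{\frac{4\eta L^2}{\lambda\sigma^2}+\log\frac3\zeta\right\}^{1/2}.$$

When $P_S$ differs from $P$ by a shift, as it does here, shifted divergences (Feldman et al., 2018; Altschuler and Chewi, 2023) offer another route to time-uniform estimates. Corollary 8 requires no such structure.

## 6. Conclusion and Future Work

Weight decay forgets information at rate $\gamma$ under every log-concave noise. With independent coordinates this holds at each step, with an optimal and dimension-free constant. With dependent coordinates it holds up to a factor of order $d$.

**Future directions.** Our counterexample to the constant $\gamma$ uses $\gamma$ close to 1. We do not know whether $\alpha(P)\ge c\gamma$ holds for all log-concave vectors with a universal $c>0$. The optimal exponents in Theorem 7 and the extension of Theorem 4 to recursions with momentum also remain open.

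---

Appendices A, B and C contain the full proofs for Sections 3, 4 and 5 respectively.

## Appendix A. Omitted proofs of Section 3

### A.1. Proof of Theorem 3

Let $I$ and $J$ be the interiors of the supports of $p$ and $r$. Define

$$Tg(x):=\mathbb E[g(x+\xi)],\qquad T^\star f(y):=\mathbb E[f(X)|Y=y]=\frac{((fp)*q)(y)}{r(y)}\quad(y\in J).$$

Then $\int f\,Tg\;p=\int g\,T^\star f\;r$ for bounded or non-negative $f$ and $g$.

The densities $p$ and $q$ are bounded and unimodal. In particular $\|q(\cdot+h)-q\|_1\le2\|q\|_\infty|h|$, so convolution with $q$ or its reflection maps bounded functions to Lipschitz functions. Hence, for bounded $f$ and $g$, the function $Tg$ is Lipschitz and $T^\star f$ is locally Lipschitz on $J$. The density $r$ is Lipschitz, tends to 0 at both ends of $J$, and satisfies $\int|V'|r=\int|r'|<\infty$. We take $V'$ to be the right derivative, which is non-decreasing.

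**Lemma 9 (Contraction of weighted total variation)** *For every bounded Lipschitz $f$,*

$$\int_J|(T^\star f)'|\,r\le\kappa\int_I|f'|\,p.$$

*Moreover, $0\le\kappa\le\sup_t\mathcal I_Y(t)/\mathcal I_X(t)$.*

**Proof** For $s\in I$, let $u_s(y):=\mathbb P(X>s|Y=y)$. If $x<x'$ and $y<y'$, log-concavity gives

$$q(y-x)q(y'-x')\ge q(y-x')q(y'-x).$$

Integrating against $p(x)p(x')$ over $x\le s<x'$ yields $(1-u_s(y))u_s(y')\ge u_s(y)(1-u_s(y'))$. So $u_s$ is non-decreasing. Integration by parts, with vanishing boundary terms, gives

$$0\le\int_Ju_s'\,r=\int_Ju_sV'\,r=\mathbb E[V'(Y)\mathbb 1_{X>s}]\le\kappa\,p(s).\tag{4}$$

Let $u:=T^\star f$. The conditional laws of $X$ have finite first moments, so

$$u(y')-u(y)=\int_If'(s)\big(u_s(y')-u_s(y)\big)\,\mathrm ds.$$

Since $u_s$ is non-decreasing, $|u'|\le\int_I|f'(s)|\,u_s'\,\mathrm ds$ almost everywhere. Integrating against $r$ and using (4) proves the first claim.

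For the second, choose $y$ with $\mathbb P(Y>y)=\mathbb P(X>s)$. As $V'$ is non-decreasing,

$$\big(V'(Y)-V'(y)\big)\big(\mathbb 1_{Y>y}-\mathbb 1_{X>s}\big)\ge0.$$

The two indicators have the same mean. Therefore $\mathbb E[V'(Y)\mathbb 1_{X>s}]\le\mathbb E[V'(Y)\mathbb 1_{Y>y}]=r(y)$. Finally, $r(y)/p(s)=\mathcal I_Y(t)/\mathcal I_X(t)$ for $t=F(s)$. ■

**Proof of Theorem 3** Fix $\vartheta>\kappa$ and $m>1$. On the set $\mathcal F_m:=\{f:\ 1/m\le f\le m,\ \int fp=1\}$, define

$$\mathcal J(f):=\int\Phi(T^\star f)\,r-\vartheta\int\Phi(f)\,p.$$

**Step 1: a maximizer exists.** The set $\mathcal F_m$ is weakly sequentially compact in $L^2(p)$. If $f_j\to f$ weakly, then $T^\star f_j\to T^\star f$ pointwise on $J$, because $q$ is bounded. The first term of $\mathcal J$ then converges by dominated convergence. The functional $\int\Phi(f)p$ is convex and continuous on $\mathcal F_m$, hence weakly lower semicontinuous. So $\mathcal J$ has a maximizer $f$.

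Put $u:=T^\star f$, extended by 1 outside $J$, and $\psi:=T\log u$. Since $1/m\le u\le m$, the function $\psi$ is bounded and Lipschitz.

**Step 2: the optimality condition.** For $h\in\mathcal F_m$, both $T^\star h$ and $u$ are probability densities with respect to $r$. Non-negativity of KL gives $\int\Phi(T^\star h)r\ge\int T^\star h\,\log u\;r=\int h\psi p$. Thus

$$\mathcal J(h)\ge\mathcal L(h):=\int\big(h\psi-\vartheta\Phi(h)\big)p,$$

with equality at $h=f$. It follows that $f$ also maximizes $\mathcal L$ on $\mathcal F_m$.

Let $h_c$ be the function $ce^{\psi/\vartheta}$ clipped to $[1/m,m]$. By continuity, we can choose $c>0$ with $\int h_cp=1$. At each point, $h_c$ is the unique maximizer on $[1/m,m]$ of

$$h\mapsto h\psi-\vartheta\Phi(h)+\vartheta(1+\log c)h.$$

The last term has a constant integral on $\mathcal F_m$, so $f=h_c$ almost everywhere on $I$. We use this version of $f$. It is Lipschitz, and

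$$\vartheta|f'|\le f|\psi'|\quad\text{almost everywhere.}\tag{5}$$

**Step 3: the maximizer is constant.** Let $x<x'$ lie in $I$, and let $z$ lie in the interior of the support of $q$. Then $[x+z,x'+z]\subset J$, where $\log u$ is locally Lipschitz. By Tonelli's theorem, $|\psi(x')-\psi(x)|\le\int_x^{x'}T(|u'|/u)$. The integrand is locally integrable on $I$, by duality and Lemma 9. So $|\psi'|\le T(|u'|/u)$ almost everywhere on $I$.

Combining (5), duality and Lemma 9 gives

$$\vartheta\int|f'|\,p\ \le\ \int f\;T\Big(\frac{|u'|}u\Big)\,p\ =\ \int u\,\frac{|u'|}u\,r\ =\ \int|u'|\,r\ \le\ \kappa\int|f'|\,p.$$

The integral $\int|f'|p$ is finite and $\vartheta>\kappa$, so it vanishes. Hence $f=1$ on $I$, and $\mathcal J\le\mathcal J(1)=0$ on $\mathcal F_m$.

**Step 4: approximation.** Let $\mu=fp$ have finite divergence from $p$. Clip $f$ to $[1/m,m]$ and normalize, obtaining $f_m\in\mathcal F_{m^2}$. By dominated convergence, $f_m\to f$ in $L^1(p)$ and $\int\Phi(f_m)p\to\int\Phi(f)p$. Lower semicontinuity of KL gives $\mathrm{KL}(\mu*q\|r)\le\vartheta\,\mathrm{KL}(\mu\|p)$. Let $\vartheta\downarrow\kappa$. ■

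### A.2. Proof of Theorem 4

**One dimension.** Let $X\sim\pi$. The variable $aX$ is log-concave with profile $\mathcal I_X/a$, while $aX+\xi\sim\pi$ has profile $\mathcal I_X$. Theorem 3, applied to the input $aX$, gives $\kappa\le a$. Dilation preserves KL, so $\theta(P)\le a$.

**Products.** We use the usual tensorization argument (see Anantharam et al., 2013). Let $P_1$ and $P_2$ have invariant laws $\pi_1,\pi_2$ and coefficients at most $a$. Let $(Y_1,Y_2)$ be the output of $P_1\otimes P_2$ on an input $(X_1,X_2)\sim\mu$. Given $Y_1$, the law of $Y_2$ is $\mathrm{Law}(X_2|Y_1)P_2$. The chain rule therefore bounds the divergence of $(Y_1,Y_2)$ from $\pi_1\otimes\pi_2$ by

$$a\,\mathrm{KL}(\mathrm{Law}(X_1)\|\pi_1)+a\,\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_2|Y_1)\|\pi_2).$$

The variables $X_2$ and $Y_1$ are independent given $X_1$. By convexity, conditioning on $X_1$ instead of $Y_1$ can only increase the last term. The sum is then $a\,\mathrm{KL}(\mu\|\pi_1\otimes\pi_2)$. Induction covers any number of coordinates.

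**Linear images.** Let $\widetilde P$ and $\widetilde\pi$ correspond to the noise $\omega$, so that $M$ maps $\widetilde\pi$ to $\pi$. Given $\mu=f\pi$, set $\widetilde\mu:=(f\circ M)\widetilde\pi$. Then $\mathrm{KL}(\widetilde\mu\|\widetilde\pi)=\mathrm{KL}(\mu\|\pi)$, and $M$ maps $\widetilde\mu\widetilde P$ to $\mu P$. Data processing gives $\theta(P)\le a$, and (2) gives $\alpha(P)\ge\gamma$. ■

### A.3. Proof of Proposition 5

Write $H_A:=-\log\pi(A)$.

**Lemma 10** *Suppose that the modified LSI holds with a constant $\alpha\in[0,1]$. Let $\pi(A)>0$, and let $P(x,B)\ge b>0$ for all $x\in A$. Then, for $\delta\in(0,1]$,*

$$b(H_B+\log\delta)\le(1-\alpha)(H_A+\delta H_B)+3\log3.$$

**Proof** Invariance gives $\pi(B)>0$. Take $f:=1+\mathbb 1_A/\pi(A)+\delta\mathbb 1_B/\pi(B)$, which has mean $2+\delta$. The functional $\mathrm{Ent}_\pi$ is convex and homogeneous, so $\mathrm{Ent}_\pi(f)\le H_A+\delta H_B$. The modified LSI reads

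$$\mathbb E_\pi[fP\log f]\le(1-\alpha)\mathrm{Ent}_\pi(f)+\Phi(2+\delta).$$

We have $\log f\ge0$ everywhere and $\log f\ge H_B+\log\delta$ on $B$. As $f\ge\mathbb 1_A/\pi(A)$, the left side is at least $b(H_B+\log\delta)$. ■

**Proof of Proposition 5** Let $H(R):=-\log\pi(\|x\|>R)$. If $m$ is a median of $\|aX\|$ for $X\sim\pi$, then $\pi(\|x\|>R)\ge\frac12\mathbb P(\|\xi\|>R+m)$. So $H$ is finite, increases to infinity, and satisfies $\liminf_R\log H(R)/\log R\le\beta$.

Suppose that the modified LSI holds with some $\alpha\in(0,1)$, and fix $0<a'<a$. Apply Lemma 10 with

$$A=\{\|x\|>R/a'\},\qquad B=\{\|x\|>R\},\qquad b=\mathbb P\big(\|\xi\|\le(a/a'-1)R\big).$$

Here $b\to1$ as $R\to\infty$. Divide by $H(R)$, let $R\to\infty$, and then let $\delta\to0$. This gives

$$\liminf_{R\to\infty}\frac{H(R/a')}{H(R)}\ge\frac1{1-\alpha}.$$

Iterating and using the monotonicity of $H$ yields $\beta\ge\log(1-\alpha)/\log a'$, that is, $\alpha\le1-(a')^\beta$. Let $a'\uparrow a$. ■

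## Appendix B. Omitted proofs of Section 4

### B.1. Proof of Theorem 6(i)

The case $k=0$ is trivial. For $k\ge1$, the kernel $P^k$ has the form (1), with coefficient $a^k$, log-concave noise $\sum_{j<k}a^j\xi_j$, and the same invariant law. It therefore suffices to treat $k=1$. Set $\varepsilon:=2ad$. Since $\theta(P)\le1$, we may assume $\varepsilon\le1/4$.

**Step 1: moment bounds.** Let $\bar q$ be the density of $Z:=\xi/(1-a)$. Using upper semicontinuous versions of the densities, define the non-negative convex functions

$$U:=\log(\max\bar q/\bar q),\qquad W:=\log(\max\pi/\pi).$$

If $x_0$ is a mode of $\bar q$ and $0<s<1$, then $U(x_0+(1-s)(x-x_0))\le(1-s)U(x)$. A change of variables gives the standard bound $\mathbb E[e^{sU(Z)}]\le(1-s)^{-d}$. Letting $s\to0$ shows that $\mathbb E[U(Z)]\le d$.

The law $\pi$ is that of the convex combination $\sum_j(1-a)a^jZ_j$ of copies of $Z$. Jensen's inequality therefore gives $\mathbb E_\pi[U]\le d$.

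In the same way, $\mathbb E_\pi[e^{sW}]\le(1-s)^{-d}$. For $t(x):=1+W(x)/(2d)$, this implies

$$\mathbb E_\pi[e^t]\le e\Big(1-\frac1{2d}\Big)^{-d}\le2e.\tag{6}$$

**Step 2: splitting the kernel.** Write $y=ax+(1-a)z$. The density of $\delta_xP$ at $y$ is $(1-a)^{-d}\bar q(z)$. Since $U$ and $W$ are convex and non-negative,

$$\bar q(z)\le e^{aU(x)}\bar q(y),\qquad\pi(z)\le e^{aW(x)}\pi(y)\tag{7}$$

for $\pi$-almost every $x$. The first inequality gives

$$\mathrm{TV}(\delta_xP,\bar q)\le1-(1-a)^de^{-aU(x)}\le a(d+U(x)).$$

Averaging over $x\sim\pi$, we obtain $\tau:=\mathrm{TV}(\pi,\bar q)\le\varepsilon$.

For $\pi$-almost every $x$ we have $\delta_xP\ll\pi$. Write $P(x,\mathrm dy)=(k_1+k_2)(x,y)\,\pi(\mathrm dy)$, where

$$k_2(x,y)\pi(y):=(1-a)^{-d}\min\{\bar q(z),\pi(z)\}.$$

By construction and invariance, $k_1\ge0$ and

$$\int k_1(x,y)\,\pi(\mathrm dy)=\tau,\qquad\int k_1(x,y)\,\pi(\mathrm dx)\le1.\tag{8}$$

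The second inequality in (7), together with $-\log(1-a)\le2a$, gives $k_2(x,y)\le e^{\varepsilon t(x)}$. Hence $(k_2-1)_+\le k_2(1-e^{-\varepsilon t})\le\varepsilon t\,k_2$. Also, $\int|k_2-1|\,\pi(\mathrm dy)=\tau+2\int(k_2-1)_+\,\pi(\mathrm dy)$. Since $t\ge1$, we conclude that

$$|k_2(x,y)-1|\le e^{\varepsilon t(x)},\qquad\int|k_2(x,y)-1|\,\pi(\mathrm dy)\le\min\{2,3\varepsilon t(x)\}.\tag{9}$$

**Step 3: splitting the entropy.** Let $\phi(s):=(1+s)\log(1+s)-s$ for $s\ge-1$, and $\Psi(s):=|s|\log(1+|s|)$ for $s\in\mathbb R$. On $[-1,\infty)$,

$$\tfrac12\Psi(s)\le\phi(s)\le2\Psi(s),\qquad\phi(|s|)\le\phi(s).$$

For $s\ge0$, these follow from $2s/(2+s)\le\log(1+s)\le s$. For $s\le0$, they follow from $\phi(|s|)\le s^2/2\le\phi(s)\le s^2$ and $s^2\log2\le\Psi(s)\le s^2$. Moreover, $\Psi$ is convex and $\Psi(2s)\le4\Psi(s)$, so $\Psi(s+s')\le2\Psi(s)+2\Psi(s')$.

Let $\mu=(1+g)\pi$ with $K:=\mathrm{KL}(\mu\|\pi)=\mathbb E_\pi[\phi(g)]\in(0,\infty)$. Set $\delta:=\mathbb E_\pi|g|\le2$. Pinsker's inequality gives $\delta^2\le2K$. Since $\mathbb E_\pi[g]=0$, we have $\mu P=(1+G_1+G_2)\pi$, where

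$$G_1(y):=\int g(x)k_1(x,y)\,\pi(\mathrm dx),\qquad G_2(y):=\int g(x)(k_2(x,y)-1)\,\pi(\mathrm dx).$$

It follows that

$$\mathrm{KL}(\mu P\|\pi)\le4\,\mathbb E_\pi[\Psi(G_1)]+4\,\mathbb E_\pi[\Psi(G_2)].\tag{10}$$

By Jensen's inequality, (8) and $\Psi(0)=0$, we have $\mathbb E_\pi[\Psi(G_1)]\le\tau\,\mathbb E_\pi[\Psi(g)]\le2\varepsilon K$.

**Step 4: the second term.** Apply Jensen's inequality for the probability measure $|g|\pi/\delta$, and then (9). This gives

$$\mathbb E_\pi[\Psi(G_2)]\le24\varepsilon\,\mathbb E_\pi[|g|\chi],\qquad\chi:=\frac{\log(1+\delta e^{\varepsilon t})\min\{2,3\varepsilon t\}}{24\varepsilon}.$$

Bounding the logarithm by $\log3+\varepsilon t$ gives $\chi\le(3\log3+2)t/24\le t/4$. Bounding it by $\delta e^{t/4}$ gives $\chi\le\delta te^{t/4}/8$. As $t^2e^{-t/4}\le64/e^2$,

$$e^\chi-1-\chi\le\tfrac12\chi^2e^\chi\le\frac{\delta^2}{128}t^2e^{3t/4}\le\frac{\delta^2}{2e^2}e^t.$$

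By (6), the expectation of the left side is at most $\delta^2/e\le K$. Young's inequality $|g|\chi\le\phi(|g|)+e^\chi-1-\chi$ now yields $\mathbb E_\pi[|g|\chi]\le2K$.

Thus $\mathbb E_\pi[\Psi(G_2)]\le48\varepsilon K$, and (10) gives $\mathrm{KL}(\mu P\|\pi)\le200\varepsilon K=400\,ad\,K$. ■

### B.2. Proof of Theorem 6(ii)

If $a>1/32$, or if $d$ is below any fixed universal constant, Laplace noise proves the first claim by (3). Assume from now on that $a\le1/32$ and that $d$ exceeds a large universal constant.

**The noise.** Write points as $x=(h,v)\in\mathbb R\times\mathbb R^{d-1}$, and let $N(x):=|h|+\|v\|_2$. Take $\xi_j=(h_j,v_j)$ uniform on $\{N\le1\}$, and put $e_j:=v_j/\|v_j\|$. In polar coordinates, the four variables $N(\xi_j)$, $|h_j|/N(\xi_j)$, $\mathrm{sign}(h_j)$ and $e_j$ are independent, and the last two are uniform. For $s\in[0,1]$,

$$\mathbb P(N(\xi_j)\le s)=s^d,\qquad\mathbb P(|h_j|>s)=(1-s)^d,\qquad\mathbb P\big(|h_j|>sN(\xi_j)\big)=(1-s)^{d-1}.$$

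Define

$$A:=\{h\ge1/2\},\qquad B:=\{N\ge1+a/4\},\qquad b:=\tfrac1{20}\min\{1,ad\}.$$

By symmetry, $\pi(A)\ge\frac12\mathbb P(h_0\ge1/2)=2^{-d-2}$, so $H_A\le d$.

**The chain moves from $A$ to $B$.** Let $x=(h,v)\in A$. Suppose that $h_0\ge0$, $\langle e_0,v\rangle\ge0$ and $N(\xi_0)\ge1-a/4$. Then $N(\xi_0+ax)\ge N(\xi_0)+a/2\ge1+a/4$. Hence

$$P(x,B)\ge\tfrac14\big(1-e^{-ad/4}\big)\ge b.$$

**The set $B$ is rare at equilibrium.** Let $X=\sum_ja^j\xi_j$. If $X\in B$, then $N(\xi_0)\ge1-2a$, an event of probability at most $\min\{1,2ad\}$. Suppose in addition that

$$|h_0|\le N(\xi_0)/4,\qquad|h_1|\le1/16,\qquad\langle e_0,v_1\rangle\le1/16.\tag{11}$$

Then $\|v_0\|\ge1/2$, and so $\|v_0+av_1\|\le\|v_0\|+a\langle e_0,v_1\rangle+a^2$. This gives

$$N(X)\le1+\frac a8+a^2+\frac{a^2}{1-a}<1+\frac a4,$$

a contradiction. Therefore $X\in B$ requires one of the conditions in (11) to fail.

These conditions are independent of $N(\xi_0)$. Each fails with probability at most $e^{-(d-1)/512}$. For the third, we use that a uniform point of the unit sphere of $\mathbb R^m$ has first coordinate above $s$ with probability at most $e^{-ms^2/2}$ (Ball, 1997, Lemma 2.2). Consequently,

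$$\pi(B)\le120\,b\,e^{-(d-1)/512}.\tag{12}$$

**Conclusion.** Let $\mu:=\pi(\cdot|A)$, so that $\mathrm{KL}(\mu\|\pi)=H_A\le d$. Let $\Lambda:=\log(b/\pi(B))$, which is positive by (12). The Donsker-Varadhan formula with the test function $\Lambda\mathbb 1_B$ gives

$$\mathrm{KL}(\mu P\|\pi)\ge b\Lambda-\pi(B)e^\Lambda=b(\Lambda-1)\ge bd/600.$$

Thus $\theta(P)\ge b/600$, which proves the first claim.

For the second, fix $a\le10^{-5}$ and let $d\to\infty$. Eventually $b=1/20$ and $H_B\ge d/600\ge H_A/600$. If the modified LSI held with constant $1-a$, Lemma 10 with $\delta=1$ would give $H_B/20\le601\,aH_B+3\log3$. This is false for large $d$. ■

## Appendix C. Omitted proofs of Section 5

### C.1. Proof of Theorem 7

Since $p\le q$, the inequality tensorizes by Minkowski's integral inequality. By scaling, we may therefore take $d=1$ and $\sigma=1$. Let $X\sim\pi$ and $Y:=aX+\xi$. The adjoint of $P$ in $L^2(\pi)$ is $P^\dagger F(y)=\mathbb E[F(X)|Y=y]$.

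**Lemma 11** *For every bounded Lipschitz $F$, we have $|(P^\dagger F)'|\le\frac2{1+a}P^\dagger|F'|$.*

**Proof** Given $Y=y$, the variable $X$ has the positive log-concave density $c_y(x)=\pi(x)e^{-|y-ax|}/(2\pi(y))$. Let $G$ be its distribution function, and let $x_*:=y/a$. Differentiating in $y$ and using Hoeffding's covariance identity,

$$(P^\dagger F)'(y)=2\,\mathrm{Cov}_{c_y}\big(F,\mathbb 1_{(x_*,\infty)}\big)=2\int F'(x)\,G(x\wedge x_*)\big(1-G(x\vee x_*)\big)\,\mathrm dx.$$

By log-concavity, $G/c_y$ is non-decreasing and $(1-G)/c_y$ is non-increasing. Hence

$$|(P^\dagger F)'(y)|\le L(y)\,P^\dagger|F'|(y),\qquad L(y):=\frac{2G(x_*)(1-G(x_*))}{c_y(x_*)}.$$

Let $\varrho$ be the density of $aX$. Let $\pi_\pm$ be the densities of $aX\pm E$, with $E$ an independent standard exponential variable. Then $2\pi=\pi_++\pi_-$ and $\varrho=\pi_++\pi_+'=\pi_--\pi_-'$. Evaluating these functions at $y$, we have

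$$G(x_*)=\frac{\pi_+}{\pi_++\pi_-},\qquad c_y(x_*)=\frac{a\varrho}{\pi_++\pi_-}.$$

Therefore

$$L=\frac2{a(\varrho/\pi_++\varrho/\pi_-)}=\frac2{a\big(2+(\log(\pi_+/\pi_-))'\big)}.$$

It remains to prove that $e^{-cy}\pi_+(y)/\pi_-(y)$ is non-decreasing for $c:=1/a-1$, since this gives $L\le2/(1+a)$.

Write $E(\lambda)$ for an exponential variable of rate $\lambda$, independent at each occurrence. A Laplace variable is a difference of two exponentials, so

$$\pi_+=\mathrm{Law}\sum_{j\ge0}\big(E(a^{-j})-E(a^{-j-1})\big),\qquad\pi_-=\mathrm{Law}\sum_{j\ge0}\big(E(a^{-j-1})-E(a^{-j})\big).$$

Truncate both sums at $j=m$. Multiplying the first truncated density by $e^{-cy}$ and normalizing gives the density of

$$\sum_{j\le m}\big(E(a^{-j}+c)-E(a^{-j-1}-c)\big).$$

Since $c\le a^{-j-1}-a^{-j}$, we have in the likelihood ratio order

$$E(a^{-j}+c)\ge_{\rm lr}E(a^{-j-1}),\qquad-E(a^{-j-1}-c)\ge_{\rm lr}-E(a^{-j}).$$

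This order is preserved under sums of independent log-concave variables (Shaked and Shanthikumar, 2007, Theorem 1.C.9). So the required ratio is non-decreasing for the truncated sums. Their densities converge pointwise to $\pi_\pm$, because the term $j=0$ has a bounded continuous density. Monotonicity passes to the limit. ■

**Proof of Theorem 7** We combine the power method of Boyd (1974) with the Lipschitz argument of Caputo et al. (2024). By continuity in $q$, we may assume that

$$\varkappa:=\frac{2a(q-1)}{(1+a)(p-1)}<1.$$

By density and $|Ph|\le P|h|$, it suffices to consider $h>0$ with $\log h$ bounded and Lipschitz. Define

$$R(h):=\frac{\|Ph\|_q}{\|h\|_p},\qquad F:=(Ph)^{q-1},\qquad\widetilde h:=(P^\dagger F)^{1/(p-1)}.$$

Let $p'$ and $q'$ be the conjugate exponents. Hölder's inequality and its equality cases give

$$\|Ph\|_q\|F\|_{q'}=\langle h,P^\dagger F\rangle\le\|h\|_p\|P^\dagger F\|_{p'},\qquad\|\widetilde h\|_p\|P^\dagger F\|_{p'}=\langle P\widetilde h,F\rangle\le\|P\widetilde h\|_q\|F\|_{q'}.$$

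Thus $R(h)\le R(\widetilde h)$.

Clearly $\mathrm{Lip}(\log Ph)\le a\,\mathrm{Lip}(\log h)$, and Lemma 11 gives $\mathrm{Lip}(\log P^\dagger F)\le\frac2{1+a}\mathrm{Lip}(\log F)$. So $\log\widetilde h$ is bounded, and $\mathrm{Lip}(\log\widetilde h)\le\varkappa\,\mathrm{Lip}(\log h)$.

Iterate the map $h\mapsto\widetilde h$, normalizing the iterates by $h_j(0)=1$. Then $|\log h_j(x)|\le\varkappa^j\,\mathrm{Lip}(\log h)|x|$. Since $\pi$ has an exponential moment, dominated convergence yields

$$R(h)\le R(h_j)\le\|h_j\|_q/\|h_j\|_p\longrightarrow1.\qquad■$$

### C.2. Proof of Corollary 8

Apply Theorem 7 with $p=2$ and $q=(1+3a)/(2a)$, so that $2/q=1-\gamma/(1+3a)\le1-\gamma/4$. Let $g$ be bounded and $h:=e^{g/2}$. Two applications of the Donsker-Varadhan formula give, for every $\mu$,

$$\begin{aligned}\mathbb E_{\mu P_S}[g]&\le2\,\mathbb E_\mu[D_S]+2\,\mathbb E_\mu[\log Ph]\\&\le2\,\mathbb E_\mu[D_S]+\tfrac2q\,\mathrm{KL}(\mu\|\pi)+2\log\|Ph\|_q.\end{aligned}$$

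By Theorem 7, the last term is at most $\log\mathbb E_\pi[e^g]$. Subtracting this quantity and taking the supremum over $g$, we obtain

$$\mathrm{KL}(\mu P_S\|\pi)\le(1-\gamma/4)\,\mathrm{KL}(\mu\|\pi)+2\,\mathbb E_\mu[D_S].$$

Iterating from $\mu_0^S=\pi$ proves the first bound.

For the second, average the first bound over $K=N_T$ and use the convexity of KL. Conditioning on the time of the $(k+1)$-th jump gives

$$\sum_{K>k}\mathbb P(N_T=K)\Big(1-\frac\gamma4\Big)^{K-1-k}=\int_0^T\mathbb P(N_t=k)\,e^{-\frac\gamma4(T-t)}\,\mathrm dt.$$

Multiplying by $2\,\mathbb E_{\mu_k^S}[D_S]$ and summing over $k$ completes the proof. ■
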